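# A Second-Moment Proof of the Bias and Variance Rates for Wavelet-Kernel Regression under Uniform Mixing, with a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract:** Afshari (2008) states that the wavelet-kernel regression estimator at level $j$ has bias $O(2^{-jm})+O(2^j/n)$ and variance $O(2^j/n)$. This needs a correction, because for smooth wavelets the estimator may have no expectation, even with independent data. We prove both rates for the original estimator conditionally on an event of probability $1-O(2^j/n)$, and unconditionally for a computable version that agrees with it on that event. For nonnegative kernels the two estimators coincide. We assume a bounded, compactly supported scaling function with a kernel of order $m$, a positive design density and a regression function that are $C^m$ near the point of estimation, summable uniform mixing coefficients, and errors that, given the design, are centred and uncorrelated with bounded variance. The proof uses only second moments and one exact identity for ratios.

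**Key words:** Wavelet kernel · uniform mixing · ratio estimator · bias · variance · nonexistence of moments

## 1. INTRODUCTION

Wavelet projections are a standard tool for estimating densities and regression curves; see Härdle *et al.* [1]. For a random design, Antoniadis *et al.* [2] estimate the regression function by a quotient $\hat r=\hat g/\hat f$ of two such projections. Wavelet regression with mixing data is studied by Doosti *et al.* [3], Afshari [4] and Chesneau [5], among others.

The model considered here is
$$Y_i=r(X_i)+\varepsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$
with a uniformly mixing design $\{X_i\}$. The main result of Afshari [4, Theorem 3.6] asserts that, at resolution level $j$ and smoothness $m$,
$$\operatorname{bias}\hat r(x)=O(2^{-jm})+O(2^j/n),\qquad \operatorname{Var}\hat r(x)=O(2^j/n). \tag{1.2}$$
The argument there combines two quoted bias expansions, an $L^p$–$L^q$ covariance inequality, two variance calculations and two expansions of a quotient in the manner of Rosenblatt [6]. It leaves fourth-moment remainders that are not estimated.

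Read literally, (1.2) is false for smooth wavelets. Their kernels change sign, so the denominator can be arbitrarily small while the numerator is not. In the example that ends Section 3, $E|\hat r(x)|=\infty$ for every $n\ge2$. For convolution kernels, the failure of moments goes back to Härdle and Marron [7].

Some exceptional samples must therefore be set aside, and this is our only change to the conclusion. Under conditions (A1)–(A4) below, which ask no more than is used in [4], we prove both rates in (1.2):

- for $\hat r$ itself, conditionally on an event of probability $1-O(2^j/n)$;
- unconditionally, when $\hat r$ is replaced by zero on an observable event of probability $O(2^j/n)$;
- exactly as stated, when the kernel is nonnegative, as it is for the Haar wavelet.

The closest work on moments of such quotients is that of Collomb [8] and Doukhan and Lang [9]. The latter allow other kinds of dependence and other $L^p$ norms. Their $L^2$ bound, however, needs a nonnegative kernel and moments of order above two for both the responses and the denominator. For signed kernels, Comte and Marie [10] cut off small denominators and bound the integrated risk for independent data. Bertin *et al.* [11] keep the denominator above $1/\log n$ and bound the pointwise risk through a Bernstein inequality, for Gaussian errors and geometric strong mixing. A risk bound of this kind gives a bias term $(2^j/n)^{1/2}$, whereas (1.2) requires $2^j/n$.

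Our proof needs no expansion of the quotient, no moment above the second and no exponential inequality. It deduces the bias bound from the variance bound through the identity of Hartley and Ross [12] from survey sampling, restricted to an event. The other ingredients are also classical. Centring at $E\hat g/E\hat f$ is as in [6, 9]. The covariance bound in Theorem 3.2 is the $L^1$–$L^\infty$ inequality found in Billingsley [13], which we derive from Hoeffding's formula (see Lehmann [14]). Bounding the sum of the absolute weights of a local average is an idea of Stone [15]. Everything needed for the main theorem is proved below.

## 2. PRELIMINARIES

Let $\varphi$ be a bounded, compactly supported scaling function, with projection kernel
$$K(s,t)=\sum_{l\in\mathbb Z}\varphi(s-l)\varphi(t-l).$$
There are constants $a,b$ such that $|K|\le b$ and $K(s,t)=0$ for $|s-t|>a$. We say that $K$ has *order* $m$ if $\int K(s,t)p(t)\,dt=p(s)$ for all $s$ and all polynomials $p$ of degree less than $m$.

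The Haar kernel is nonnegative and has order 1. For every $m$ there are compactly supported orthonormal scaling functions of class $C^m$ whose kernels have order $m$; see Daubechies [16]. In [4], $\varphi$ is taken to be both smooth and supported in $[0,1]$, although only the Haar function has such a support. Our setting covers either requirement.

Fix a point $x$ and put
$$h=2^{-j},\qquad I=[x-ah,\,x+ah],\qquad k(y)=h^{-1}K(x/h,\,y/h).$$
Then $k$ vanishes outside $I$, $|k|\le b/h$ and $\int|k|\le 2ab$. If $K$ has order $m\ge1$, a change of variable gives
$$\int k(y)p(y)\,dy=p(x)\quad\text{whenever }\deg p<m, \tag{2.1}$$
and in particular $\int k=1$.

For a function $u$, write $\bar u=n^{-1}\sum_{i=1}^n u(X_i)$. The estimator of [2, 4] at the point $x$ is
$$\hat r=\frac{\hat g}{\hat f},\qquad \hat g=\frac1n\sum_{i=1}^n k(X_i)Y_i,\qquad \hat f=\bar k, \tag{2.2}$$
with $\hat r=0$ when $\hat f=0$. To detect heavy cancellation in the denominator, define
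$$\lambda=1+\int|k|,\qquad w=\lambda k-|k|,\qquad \tilde r=\hat r\,\mathbf 1\{\bar w>0\}. \tag{2.3}$$
Note that $\lambda\le1+2ab$ and $\int w=1$. The condition $\bar w>0$ says that
$$\sum_i|k(X_i)|<\lambda\sum_i k(X_i). \tag{2.4}$$
It involves no unknown quantity. If $K\ge0$, then $\lambda=2$ and $w=k$, so $\tilde r=\hat r$ for every sample.

## 3. MAIN RESULT

**Definition 3.1:** The uniform mixing coefficients of $\{X_i\}$ are $\phi(0)=1$ and, for $s\ge1$,
$$\phi(s)=\sup|P(B\mid A)-P(B)|,$$
where the supremum runs over $l\ge1$, $A\in\sigma(X_i:i\le l)$ with $P(A)>0$, and $B\in\sigma(X_i:i\ge l+s)$.

Write $\mathcal X=\sigma(X_1,\dots,X_n)$. We use the following conditions.

**(A1)** $K$ has order $m\ge1$.

**(A2)** The $X_i$ have a common density $f$ with $f(x)>0$, and $f$ and $g=rf$ are of class $C^m$ near $x$.

**(A3)** $E(\varepsilon_i\mid\mathcal X)=0$, $E(\varepsilon_i^2\mid\mathcal X)\le\sigma^2$, and $E(\varepsilon_i\varepsilon_l\mid\mathcal X)=0$ for $i\ne l$.

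**(A4)** $\Phi=1+2\sum_{s\ge1}\phi(s)<\infty$.

Conditions (A1) and (A2) enter the proof in [4] through its assumption $f>0$ and its bias expansions for $f,g\in C^{m+\alpha}$, which presuppose a kernel of order $m$. Condition (A3) relaxes the conditional independence of the errors. Since $\phi\le1$, (A4) is weaker than the condition $\sum\phi^{1/2}(s)<\infty$ of [4]. Stationarity is not required. By (A2), $f$ and $r$ are bounded on a neighbourhood of $x$, which contains $I$ for large $j$.

We first compute the means, then bound the variance of an average, and then pass to the quotient.

**Theorem 3.1:** Under (A1)–(A3), as $j\to\infty$, both $E\hat f$ and $E\bar w$ tend to $f(x)$, and
$$\rho:=E\hat g/E\hat f=r(x)+O(h^m).$$

**Proof:** For $u=k$ or $u=w$ we have $\int u=1$, so
$$|E\bar u-f(x)|\le\sup_I|f-f(x)|\int|u|\longrightarrow0.$$
Let $q=g-r(x)f$, and let $p$ be its Taylor polynomial of degree $m-1$ at $x$. Since $p(x)=q(x)=0$, (2.1) gives $\int kp=0$. Hence
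$$E\hat g-r(x)E\hat f=\int kq=\int k(q-p)=O(h^m).$$
Divide by $E\hat f$. ∎

**Theorem 3.2:** If the $X_i$ are identically distributed and (A4) holds, then every bounded measurable $u$ satisfies
$$\operatorname{Var}\bar u\le\frac{2\Phi}{n}\,\|u\|_\infty\,E|u(X_1)|.$$

**Proof:** Suppose first that $u\ge0$. Put $H=\|u\|_\infty$ and $Z_i=u(X_i)=\int_0^H\mathbf 1\{Z_i>s\}\,ds$. For $i\le l$, Fubini's theorem and Definition 3.1 give
$$\begin{aligned}\operatorname{Cov}(Z_i,Z_l)&=\int_0^H\!\!\int_0^H\big[P(Z_i>s,Z_l>t)-P(Z_i>s)P(Z_l>t)\big]\,ds\,dt\\&\le\phi(l-i)\,H\int_0^H P(Z_i>s)\,ds=\phi(l-i)\,H\,EZ_1.\end{aligned}$$
Summing over all pairs, $\operatorname{Var}\bar u\le\Phi H\,EZ_1/n$. In general, apply this to $u^+$ and $u^-$ and use $\operatorname{Var}(S-T)\le2\operatorname{Var}S+2\operatorname{Var}T$. ∎

**Theorem 3.3:** Let $N$ and $D$ be square integrable with $EN=0$, and suppose that $D\ge c>0$ on an event $A$. Put $U=N/D$ on $A$ and $U=0$ elsewhere. Then
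$$\|U\|_2\le\frac{\|N\|_2}{c},\qquad |ED\cdot EU|\le\|N\|_2\left(\sqrt{P(A^c)}+\frac{\sqrt{\operatorname{Var}D}}{c}\right).$$

**Proof:** The first bound holds because $|U|\le|N|/c$. Since $UD=N\mathbf 1_A$ and $EN=0$,
$$ED\cdot EU=E(UD)-\operatorname{Cov}(U,D)=-E(N\mathbf 1_{A^c})-\operatorname{Cov}(U,D). \tag{3.1}$$
Apply the Cauchy–Schwarz inequality to each term. ∎

We can now prove the rates.

**Theorem 3.4:** Assume (A1)–(A4), and let $j\to\infty$ and $2^j/n\to0$. The event $A=\{\bar w\ge f(x)/2\}$, on which $\tilde r=\hat r$, satisfies $P(A^c)=O(2^j/n)$. Moreover:

(a) Conditionally on $A$, the original estimator satisfies
$$E(\hat r\mid A)-r(x)=O(2^{-jm})+O(2^j/n),\qquad \operatorname{Var}(\hat r\mid A)=O(2^j/n).$$

(b) Unconditionally,
$$E\tilde r-r(x)=O(2^{-jm})+O(2^j/n),\qquad \operatorname{Var}\tilde r=O(2^j/n).$$

(c) If $K\ge0$, then (1.2) holds for $\hat r$ as stated.

**Proof:** Put $v=1/(nh)=2^j/n$ and
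$$N=\hat g-\rho\hat f=\overline{k\,(r-\rho)}+\frac1n\sum_{i=1}^n k(X_i)\varepsilon_i. \tag{3.2}$$
Then $EN=0$ by the definition of $\rho$.

Each of the functions $k$, $w$ and $k(r-\rho)$ is $O(1/h)$ and vanishes outside $I$, and $P(X_1\in I)=O(h)$. By Theorem 3.2, their averages have variance $O(v)$. By (A3), the last term of (3.2) has second moment at most $\sigma^2Ek(X_1)^2/n=O(v)$. Since $E\bar w\to f(x)$, Chebyshev's inequality gives $P(A^c)=O(\operatorname{Var}\bar w)$. Thus
$$EN^2=O(v),\qquad \operatorname{Var}\hat f=O(v),\qquad P(A^c)=O(v). \tag{3.3}$$

On $A$ we have $\hat f\ge\bar w/\lambda\ge c$, where $c=f(x)/(2+4ab)$. Apply Theorem 3.3 with $D=\hat f$, so that $U=(\hat r-\rho)\mathbf 1_A$. Because $E\hat f\to f(x)>0$, (3.3) yields
$$EU=O(v),\qquad EU^2=O(v). \tag{3.4}$$

Now $E(\hat r\mid A)-\rho=EU/P(A)$ and $\operatorname{Var}(\hat r\mid A)\le EU^2/P(A)$. Together with Theorem 3.1, this proves (a).

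For (b), observe that $\tilde r=\sum_i\omega_iY_i$, where $\omega_i=k(X_i)/\sum_l k(X_l)$ if $\bar w>0$ and $\omega_i=0$ otherwise. These weights are $\mathcal X$-measurable, vanish unless $X_i\in I$, and satisfy $\sum|\omega_i|\le\lambda$ by (2.4). Minkowski's inequality gives
$$E\big[(\tilde r-\rho)^2\mid\mathcal X\big]^{1/2}\le M:=\lambda\big(\sup_I|r|+\sigma\big)+|\rho|=O(1).$$
Since $A\in\mathcal X$, the variable $V=(\tilde r-\rho)\mathbf 1_{A^c}$ satisfies
$$E|V|\le M\,P(A^c)=O(v),\qquad EV^2\le M^2P(A^c)=O(v).$$
As $\tilde r-\rho=U+V$, (3.4) shows that $E\tilde r-\rho=O(v)$ and $\operatorname{Var}\tilde r\le E(\tilde r-\rho)^2=O(v)$. Theorem 3.1 completes the proof of (b).

Finally, if $K\ge0$ then $\tilde r=\hat r$, so (c) is a special case of (b). ∎

The following example, which is not used in the proof above, shows that (c) does not extend to signed kernels.

**Example:** Let $\varphi$ be Lipschitz and let $K$ have order at least 3, as for any sufficiently smooth Daubechies scaling function. Let the $X_i$ be independent, with a smooth compactly supported density $f$ such that $f(x)>0$. Take $r=0$, and let the errors be independent standard normal variables, independent of the design. Then (A1)–(A4) hold, with $\phi(s)=0$ for $s\ge1$. Take any $j$ so large that $f\ge f_0>0$ on $I$. We show that
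$$E|\hat r|=\infty\qquad\text{for every }n\ge2. \tag{3.5}$$

The function $k$ is Lipschitz, with constant $L$ say. By (2.1), $\int k=1$ and $\int k(y)(y-x)^2dy=0$. So $k$ takes both signs, and its range contains an interval $[-\delta,\delta]$ with $\delta>0$.

Put $S=\sum_{i<n}k(X_i)$. The set where $\delta/2<(n-1)k<\delta$ is a nonempty open subset of $I$, so the event $\{\delta/2<S<\delta\}$ has positive probability. Fix $X_1,\dots,X_{n-1}$ in this event. The solutions of $k(y)=-S$ form a nonempty compact set; let $y_0$ be the smallest. For some $\eta>0$, every $y\in(y_0-\eta,y_0)$ satisfies
$$|k(y)|>\delta/2,\qquad 0<|S+k(y)|\le L(y_0-y).$$
In particular, these points lie in $I$.

Given a design with $\hat f\ne0$, the estimator $\hat r$ is centred normal with standard deviation at least $|k(X_n)|/|S+k(X_n)|$. Integrating over $X_n$,
$$E\big(|\hat r|\,\big|\,X_1,\dots,X_{n-1}\big)\ge\sqrt{\frac2\pi}\;\frac{\delta f_0}{2L}\int_{y_0-\eta}^{y_0}\frac{dy}{y_0-y}=\infty.$$
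This holds on an event of positive probability, which proves (3.5). The unmodified estimator thus has no unconditional mean or variance here, whatever value it is given when $\hat f=0$, while parts (a) and (b) of Theorem 3.4 apply.
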